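Claude

*Autonomous unpublished manuscript*

Article

# Explicit Formulas for the Resolvent of Composed Polyhedral Operators

**Abstract:** The resolvent of $U^{-1}A^*TA$ has a closed form when $AU^{-1}A^*$ is a multiple of the identity, and it is usually approximated by iteration otherwise. We determine, up to a polynomial factor, how long an exact formula for this resolvent must be. We assume finite dimensions, rational data, a polyhedral maximally monotone operator $T$, and maximality of $A^*TA$. A formula is a fixed sequence of additions, multiplications by rational constants and positive parts, and its length includes the digits of the constants. If the data have length $L$ and the affine pieces of the resolvent have least common denominator $D$, then the shortest formula has length between $\log_2D$ and $L^c(1+\log_2D)$, where $c$ is an absolute constant. Anisotropic total variation denoising on all weighted graphs with $n$ vertices is given exactly by one formula of length polynomial in $n$. For the $\ell_1$ norm composed with a one-dimensional integer filter, the length is polynomial if the autocorrelation of the filter has only one nonzero positive lag, and exponential otherwise. The upper bounds come from a construction that removes all branching from polynomial-time algorithms for continuous piecewise affine maps whose pieces are rational and of polynomial size.

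## 1. Introduction

Let $T:\mathbb R^m\to2^{\mathbb R^m}$ be maximally monotone, with resolvent $J_T=(I+T)^{-1}$. Let $A$ be an $m\times n$ matrix with transpose $A^*$, let $U$ be symmetric positive definite, and assume that $A^*TA$ is maximally monotone. We study the map

$$F=J_{U^{-1}A^*TA}=(I+U^{-1}A^*TA)^{-1}.\tag{1}$$

For $T=\partial\varphi$, it is the scaled proximity operator

$$prox^U_{\varphi\circ A}(x)=\arg\min_u\Big\{\frac12\|u-x\|_U^2+\varphi(Au)\Big\}.\tag{2}$$

A splitting method calls this map at every step, so one would like to write it down as explicitly as $J_T$.

For $U=I$, Fukushima [1] gave representations of (1) when $AA^*$ is invertible, and Bauschke and Combettes [2] gave a closed form when $AA^*=\nu I$. Yang, Tang and Zhu [3] extended both to general $U$. In particular, $AU^{-1}A^*=\nu I$ with $\nu>0$ implies

$$F(x)=x-\nu^{-1}U^{-1}A^*\big(Ax-J_{\nu T}(Ax)\big).\tag{3}$$

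For general $A$, they followed Micchelli et al. [4] and Moudafi [5] and obtained $F(x)$ as the limit of a fixed point iteration. This leaves open which resolvents have a short exact formula, and what prevents the others from having one.

We answer this question for polyhedral operators. Our formulas are built from rational affine maps and the positive part $a_+=\max\{a,0\}$, which is the resolvent of the normal cone to a half-line. Intermediate results may be reused, but there are no tests and no stopping rules. Thus, a formula is a ReLU network with rational weights. For $T=\partial\|\cdot\|_1$ and rational parameters, (3) is such a formula, and so is any fixed number of steps of the iteration in [3].

The most studied example is total variation. Cherkaoui et al. [6] approximated its proximity operator by unrolled iterations, and Chandler et al. [7] analyzed a closed-form approximation. In one dimension, Chatterjee [8] gave an exact min-max formula. For anisotropic total variation on general graphs, the flow algorithms of Hochbaum [9] and of Chambolle and Darbon [10] apply, but they branch on the data. Every continuous piecewise affine map is a ReLU network [11], although the general construction lists all the pieces, which are typically exponentially many. Exact networks of polynomial size were found for maximum flows and minimum spanning trees by Hertrich and Sering [12], and for regular matroids by Hertrich et al. [13]. To our knowledge, none was known for total variation denoising on a two-dimensional grid.

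Let $\ell(f)$ be the length of a shortest formula for $f$, and let $D(f)$ be the least common denominator of the coefficients of its affine pieces. For rational polyhedral $T$ and rational $A$ and $U$, we prove in Theorem 2 that

$$\log_2D(F)\ \le\ \ell(F)\ \le\ L^c\big(1+\log_2D(F)\big),\qquad L=\ell(J_T)+\operatorname{size}(A)+\operatorname{size}(U).\tag{4}$$

The left inequality is elementary. The right one says that denominators are the only obstruction to a short formula, whatever the number of pieces or the conditioning of $A$ and $U$. Both regimes occur for standard regularizers. Anisotropic total variation has a formula of polynomial length on every graph (Theorem 3). In contrast, one-dimensional $\ell_1$ trend filtering [14] needs exponential length, as part of a classification of all one-dimensional integer filters (Theorem 4).

The exponent $c$ is large, and we do not propose the construction as a numerical method. The lower bounds count the digits of the constants. They do not cover arbitrary real constants at unit cost.

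Several ingredients of the proof are known. Frank and Tardos [15] resolve a vector one scale at a time by lattice reduction. Fournier and Koiran [16] locate a real point in a large hyperplane arrangement through Boolean computations on its digits. Digit extraction by networks appears in [17], and medians of shifted copies are used in [18] to repair rounding. We add two ideas that make an exact computation without branching possible. First, the answer is accumulated from integer combinations of successive residuals, and each residual is multiplied only by digits held at its own scale. Second, the lattices that define these residuals belong to a short list determined by the input, so that polynomially many shifts suffice.

Section 2 fixes the definitions and recalls the results that we use. Section 3 proves (4) and its counterpart for finite sums. Section 4 treats total variation, filters and the effect of the metric $U$. Section 5 lists open questions.

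## 2. Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $\|x\|_U^2=\langle x,Ux\rangle$. The *size* of a reduced fraction $a/b$ with $b>0$ is $1+\lceil\log_2(|a|+1)\rceil+\lceil\log_2(b+1)\rceil$. The size of a rational vector, matrix or affine map is the sum of the sizes of its coefficients.

**Definition 1.** A continuous map $f:\mathbb R^n\to\mathbb R^{n'}$ is *piecewise affine* if there is a finite set $\mathcal G$ of affine maps such that $f(x)\in\{g(x):g\in\mathcal G\}$ for all $x$. A *piece* of $f$ is an affine map that agrees with $f$ on a nonempty open set. We call $f$ *rational* if its pieces are rational. In that case, $D(f)$ is the least positive integer $D$ such that $Dg$ has integer coefficients for every piece $g$. A maximally monotone operator is *rational polyhedral* if its resolvent is rational piecewise affine.

**Definition 2.** A *formula* starts from the inputs $x_1,\dots,x_n$ and the number $1$. Each instruction forms $a+b$, $\lambda a$ or $a_+$ from earlier values $a,b$, where $\lambda\in\mathbb Q$ is a constant attached to the instruction. Some values are designated as outputs. The *length* is the number of inputs, instructions and outputs plus the total size of the constants. We denote by $\ell(f)$ the least length of a formula whose output is $f(x)$ for every $x\in\mathbb R^n$.

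Since $\max\{a,b\}=a+(b-a)_+$, maxima, minima and absolute values have bounded length.

**Definition 3.** A family $(f_\omega)$ of rational piecewise affine maps, indexed by a set of binary words, is *tractable* if:

(i) the sizes of the pieces of $f_\omega$ are bounded by a polynomial in the word length $|\omega|$;

(ii) the dimensions of $f_\omega$, and its value at a rational point $x$, can be computed from $\omega$ and from $(\omega,x)$, respectively, in polynomial time.

**Lemma 1.** *Let $f$ and $\mathcal G$ be as in Definition 1. Consider the hyperplanes $\{g_i=g_i'\}$, where $g,g'\in\mathcal G$ and the coordinate difference $g_i-g_i'$ is not constant. On the closure of each open cell of this arrangement, $f$ agrees with one member of $\mathcal G$. Hence every piece belongs to $\mathcal G$, and $\mathcal G$ can be taken to be the set of pieces.*

**Proof.** Distinct members of $\mathcal G$ agree at no point of an open cell. The relatively closed sets $\{f=g\}$ therefore partition the cell, which is connected. The remaining claims follow because the union of the cells is dense. □

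**Lemma 2.** ([19], Theorems 10.2 and 13.4) *A polyhedron in $\mathbb R^d$ defined by any number of rational inequalities, each of size at most $b$, equals $\operatorname{conv}V+\operatorname{cone}W$ for finite sets $V,W$ of rational vectors of size polynomial in $b$ and $d$. A solution of a feasible system of rational linear inequalities can be found in time polynomial in the size of the system.*

A *lattice* is a subgroup of $\mathbb Z^d$. Its *Hermite basis* is the unique matrix in row Hermite normal form whose rows are a basis of it.

**Lemma 3.** ([20,21]) *Let $\Lambda\subset\mathbb Z^d$ be a lattice of rank $k$, given by a basis.*

*(i) Its Hermite basis is computable in polynomial time. If $\Lambda$ has a basis of vectors of norm at most $B$, then the rows of the Hermite basis have norm at most $d^2B^d$.*

*(ii) Let $N^2$ be a rational positive definite quadratic form on $\Lambda$. One can compute in polynomial time an LLL-reduced basis $b_1,\dots,b_k$. For all linearly independent $v_1,\dots,v_j\in\Lambda$, it satisfies*

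$$N(b_i)\le2^{(k-1)/2}\max_lN(v_l)\qquad(1\le i\le j).$$

To check the bound in (i), let $V$ be the given basis matrix, $C$ the Hermite basis, and $S$ the set of pivot columns. Then $C=C_SV_S^{-1}V$. The entries of $C_S$ lie in $[0,|\det V_S|]$, and those of $V_S^{-1}V$ have modulus at most $B^k/|\det V_S|$.

The last result combines strong approximation [22] with the expansion theorem of Bourgain and Gamburd [23], in the version for rational matrices given in [24].

**Lemma 4.** ([22–24]) *Let $X_1,X_2\in SL_2(\mathbb Q)$ generate a Zariski dense subgroup of $SL_2$. There is $\varepsilon>0$ such that, for all large primes $p$, every $W\subset SL_2(\mathbb F_p)$ containing at most half of the group satisfies*

$$|W\cup X_1W\cup X_2W|\ge(1+\varepsilon)|W|.$$

*Consequently, every element of $SL_2(\mathbb F_p)$ is a product of $O(\log p)$ factors from $\{X_1,X_2\}$.*

The usual statement also includes the inverses of the generators. They can be omitted because $|X^{-1}W\setminus W|=|XW\setminus W|$. For the last assertion, products of length $O(\log p)$ fill more than half of the group, and any set $W$ of that size has $WW=SL_2(\mathbb F_p)$.

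## 3. Explicit Formulas for the Resolvent of Composed Operators

We call $(T,A,U)$ *admissible* if $T$ is rational polyhedral, $A$ and $U$ are rational, $U$ is symmetric positive definite, and $A^*TA$ is maximally monotone. The map (1) is then everywhere defined and nonexpansive for $\|\cdot\|_U$. We first prove the lower bound and show that these maps form a tractable family. We then convert every tractable family into formulas.

### 3.1. Denominators and Exact Evaluation

**Proposition 1.** *A map $f$ computed by a formula is rational piecewise affine, and $D(f)$ divides the product of the denominators of the constants. In particular, $\log_2D(f)\le\ell(f)$. These maps, indexed by their formulas, form a tractable family.*

**Proof.** Consider a formula of length $\ell$. Replace each positive part by the identity or by zero, in all possible ways. This gives a set $\mathcal G$ as in Definition 1. By induction over the instructions, each coefficient of each intermediate affine function has modulus at most $2^\ell$ and is an integer polynomial in the constants, of degree at most one in each. The product of the denominators of the constants, which is at most $2^\ell$, therefore clears all denominators. Lemma 1 gives the claims about the pieces. The same bounds show that evaluation at a rational point involves only numbers of polynomial size. □

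**Proposition 2.** *The maps (1) with admissible data, indexed by words that list $A$, $U$ and a formula for $J_T$, form a tractable family.*

**Proof.** The graph of $T$ consists of the pairs $(J_Tw,w-J_Tw)$. Thus, $u=F(x)$ if and only if some $w$ satisfies

$$Au=J_Tw,\qquad U(u-x)+A^*(w-J_Tw)=0.\tag{5}$$

By Lemma 1 and Proposition 1, the solutions $(x,u,w)$ form a finite union of polyhedra $Z$, each defined by inequalities of polynomial size. The map $F$ is affine on the projection of $Z$ to the $x$-space, since its graph there is convex. The full-dimensional projections cover $\mathbb R^n$. By Lemma 2, each corresponding $Z$ contains $n+1$ rational points of polynomial size with affinely independent $x$-components. Hence $F$ is rational piecewise affine, with pieces of polynomial size.

Now fix a rational $x$. By Lemma 2, (5) has a solution $(u^*,w^*)$ of size at most $b$, where $b$ is a known polynomial in the size of the input. Put $\rho=2^b+1$ and $G=AU^{-1}A^*$, and define

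$$\Phi(w)=(I+G)^{-1}\big(J_Tw+G(w-J_Tw)-Ax\big).$$

Then $\Phi(w^*)=0$. Up to an additive constant, $2\Phi-I$ equals $(I+G)^{-1}(I-G)(2J_T-I)$, which is nonexpansive. Therefore,

$$\langle\Phi(w),w-w^*\rangle\ge\|\Phi(w)\|^2.$$

Let $0<\varepsilon<1$. If $\|\Phi(w)\|>\varepsilon$, then $\Phi(w)$ separates $w$ from the ball of radius $\varepsilon$ about $w^*$. If $\|w\|>\rho$, then the vector $w$ itself does so. The ellipsoid method ([25], Theorem 3.2.1) with these cuts cannot enclose that ball in an ellipsoid of smaller volume. So it reaches a rational $w$ with $\|w\|\le\rho$ and $\|\Phi(w)\|\le\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$.

Set $y=w-J_Tw$, $y^*=w^*-J_Tw^*$ and $u=x-U^{-1}A^*y$. Since $J_Tw-Au=(I+G)\Phi(w)$, monotonicity of $T$ gives

$$0\le\langle J_Tw-Au^*,y-y^*\rangle=\langle(I+G)\Phi(w),y-y^*\rangle-\|u-u^*\|_U^2.$$

As $\|y-y^*\|\le\|w-w^*\|\le2\rho$, we obtain $\|u-u^*\|^2\le2\rho\varepsilon\|I+G\|\|U^{-1}\|$. A value of $\varepsilon$ of polynomial size makes $\|u-u^*\|<2^{-2b-1}$. Continued fractions then recover $u^*=F(x)$ exactly ([19], Section 6.1). □

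Fix a member $f=f_\omega$ of a tractable family, and let $b$ be the polynomial bound on the sizes of its pieces. Put $B_0=2^{3b+1}$. After clearing denominators, each coordinate of the difference of two pieces becomes an affine function whose coefficient vector is integral and has norm at most $B_0$.

**Lemma 5.** *Given $\omega$ and a rational $x$, one can compute in polynomial time a piece $g$ with $g(x)=f(x)$.*

**Proof.** Let $q$ be the least common denominator of $x$. Put $\delta=1/(4qB_0)$ and $x'=x+(\delta,\delta^2,\dots,\delta^n)$. Let $\psi$ be a nonconstant integral affine function with coefficients bounded by $B_0$.

The values of $\psi$ at $x'$ and at the points $x'+\delta^{n+1}e_l$, $1\le l\le n$, are polynomials in $\delta$ with constant term $\psi(x)$ and with the same first nonzero coefficient. That coefficient has modulus at least $1/q$, and the later ones have modulus at most $B_0$. It therefore determines the sign of all $n+1$ values. Hence the points lie in one open cell of Lemma 1, whose closure contains $x$. Evaluate $f$ at these points and interpolate. □

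### 3.2. Lattice Approach to Explicit Formulas

Until Theorem 1, let $f$ be scalar valued. Put $d=n+1$, fix $x\in\mathbb R^n$, and let $\xi=(1,x)$. We identify a piece with the vector $g\in\mathbb Q^d$ for which $g(x)=\langle g,\xi\rangle$. A piece $g$ is *active* at $p=(p_0,\bar p)$, where $p_0>0$, if $\langle g,p\rangle=p_0f(\bar p/p_0)$.

We use the integers

$$B_j=2^{(d+2)j}B_0\ \ (0\le j\le d),\quad E=d^2B_d^d,\quad K=dE^d,\quad\Gamma=2KE^2,\quad\gamma=\lceil\log_2(2K\Gamma)\rceil.$$

They do not depend on $x$. Their sizes, and $\gamma$ itself, are polynomial in $|\omega|$. By Cramer's rule and Hadamard's inequality, linearly independent vectors $v_1,\dots,v_k\in\mathbb Z^d$ of norm at most $E$ satisfy

$$\|h\|_1\le K\Big\|\sum_lh_lv_l\Big\|\qquad(h\in\mathbb R^k).\tag{6}$$

A convex set $P\subset\{p:p_0>0\}$ is *resolved modulo* a lattice $\Lambda$ if $\Lambda$ contains every $v\in\mathbb Z^d$ that has $\|v\|\le B_0$ and is orthogonal to some point of $P$.

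**Lemma 6.** *Let $P$ be resolved modulo $\Lambda$. If $g$ and $g'$ are active at points of $P$, then $g-g'\in\operatorname{span}\Lambda$.*

**Proof.** If they are active at the same point, this follows from the choice of $B_0$. The class of an active piece modulo $\operatorname{span}\Lambda$ is therefore a well-defined function on $P$. It takes finitely many values and has relatively closed level sets. Since $P$ is connected, it is constant. □

For $t\ge0$ and $0\le k\le d$, define

$$\|v\|_t=\big(\|v\|^2+t^2\langle v,\xi\rangle^2\big)^{1/2},\qquad\Lambda(k,t)=\mathbb Z^d\cap\operatorname{span}\{v\in\mathbb Z^d:\|v\|_t\le B_k\}.$$

A lattice of rank $k$ is *canonical* for $\xi$ if it equals $\Lambda(k,t)$ for some $t$. For example, $\mathbb Z^d=\Lambda(d,0)$ is canonical. For fixed $k$, the lattices $\Lambda(k,t)$ decrease with $t$, and each is determined by its span. Hence

$$\text{there is at most one canonical lattice of each rank.}\tag{7}$$

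We now define a *reduction step*, which uses only discrete data. Its input is the $k\times d$ Hermite basis $C$ of a lattice $\Lambda$ and a vector $\mu\in\mathbb Z^k$. For $v=C^*h\in\Lambda$, put

$$N(v)=\big(\|v\|^2+\Gamma^24^{-\gamma}\langle h,\mu\rangle^2\big)^{1/2}.$$

Compute a basis $b_1,\dots,b_k$ that is LLL-reduced for $N$. Let $j\in\{0,\dots,k\}$ be the largest index such that $N(b_i)\le B_j/2$ for all $i\le j$. The output is $\Lambda'=\mathbb Zb_1+\dots+\mathbb Zb_j$. For a convex set $P$, we also define the convex set

$$P'=\{p\in P:\ \|2^\gamma Cp-\sigma\mu\|_\infty\le\sigma\ \text{ for some }\sigma>0\}.\tag{8}$$

**Lemma 7.** *Suppose that $\Lambda$ is canonical, that the rows of $C$ have norm at most $E$, that $s=\|C\xi\|_\infty>0$, and that $\|2^\gamma C\xi-s\mu\|_\infty\le s$. Then:*

*(i) $\Lambda'$ is canonical and has smaller rank than $\Lambda$, and the rows of its Hermite basis have norm at most $E$;*

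*(ii) if $P$ is resolved modulo $\Lambda$, then $P'$ is resolved modulo $\Lambda'$.*

**Proof.** If $p$ and $\sigma>0$ satisfy the inequality in (8), then (6) gives

$$\Big|\frac\Gamma\sigma\langle v,p\rangle-\Gamma2^{-\gamma}\langle h,\mu\rangle\Big|\le\Gamma2^{-\gamma}\|h\|_1\le\frac12\|v\|\qquad(v=C^*h\in\Lambda).\tag{9}$$

Take $p=\xi$ and $\sigma=s$, and put $t'=\Gamma/s$. We obtain

$$\tfrac12\|v\|_{t'}\le N(v)\le2\|v\|_{t'}\qquad(v\in\Lambda).\tag{10}$$

(i) The lattice $\Lambda$ does not contain $k$ independent vectors $v_l$ with $\|v_l\|_{t'}\le B_k$. Such vectors would satisfy $\|v_l\|\le E$ and $|\langle v_l,\xi\rangle|\le E/t'$. Expanding the rows of $C$ in them and using (6), we would get $s\le KE^2/t'=s/2$.

Write $\Lambda=\Lambda(k,t)$. The preceding observation forces $t<t'$ and, by (10), also $j<k$. We claim that

$$v\in\Lambda,\quad N(v)\le2B_j\quad\Longrightarrow\quad v\in\Lambda'.\tag{11}$$

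Since $b_1,\dots,b_k$ is a basis of $\Lambda$, we have

$$\Lambda'=\Lambda\cap\operatorname{span}\Lambda'=\mathbb Z^d\cap\operatorname{span}\Lambda'.$$

A counterexample to (11) would therefore make $b_1,\dots,b_j,v$ independent. Lemma 3(ii) would then give $N(b_i)\le2^{(k+1)/2}B_j\le B_{j+1}/2$ for all $i\le j+1$, contrary to the choice of $j$.

By (10), $\|b_i\|_{t'}\le B_j$ for $i\le j$. Conversely, let $v\in\mathbb Z^d$ satisfy $\|v\|_{t'}\le B_j$. Then $\|v\|_t\le B_k$, so $v\in\Lambda$, and (10) and (11) give $v\in\Lambda'$. Thus, $\Lambda'=\Lambda(j,t')$ is canonical. The bound on its Hermite basis follows from Lemma 3(i).

(ii) Let $v\in\mathbb Z^d$ satisfy $\|v\|\le B_0$ and be orthogonal to some $p\in P'$. Then $v\in\Lambda$, and (9) gives $N(v)\le2\|v\|\le2B_j$. Now apply (11). □

Fix a shift $\theta\in[0,1)$. Start from

$$\Lambda_0=\mathbb Z^d,\quad C_0=I,\quad P_0=\{p:p_0>0\},\quad g_0=0,\quad z_0=\xi.$$

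As long as $z_i\ne0$, perform the following round, in which rounding is coordinatewise:

$$\begin{cases}s_i=\|z_i\|_\infty,\qquad\mu_i=\lfloor2^\gamma z_i/s_i+\theta\rfloor,\\ \Lambda_{i+1}=\Lambda_i',\quad P_{i+1}=P_i'\quad\text{(reduction step with input }C_i,\mu_i),\\ C_{i+1}=\text{the Hermite basis of }\Lambda_{i+1},\\ g_{i+1}=\text{a piece active at a rational point of }P_{i+1},\\ \text{solve }C_{i+1}=M_iC_i\text{ for }M_i,\ \text{ and }g_{i+1}-g_i=C_i^*h_i\text{ for }h_i,\\ z_{i+1}=M_iz_i.\end{cases}\tag{12}$$

A vector with no coordinates counts as zero.

**Lemma 8.** *The scheme (12) is well defined and stops after $\tau\le d$ rounds. The matrices $M_i$ and the vectors $D(f)h_i$ are integral, $\|z_{i+1}\|_\infty\le KEs_i$, and*

$$f(x)=\sum_{i=0}^{\tau-1}\langle h_i,z_i\rangle.\tag{13}$$

*Moreover, the choices can be made so that $M_i$ and $h_i$ are computed from $\omega,\mu_0,\dots,\mu_i$ alone, in time polynomial in $|\omega|$.*

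**Proof.** The rounding gives $\|2^\gamma z_i-s_i\mu_i\|_\infty\le s_i$. By induction and Lemma 7, $z_i=C_i\xi$, the lattice $\Lambda_i$ is canonical, the rows of $C_i$ have norm at most $E$, and $P_i$ contains $\xi$ and is resolved modulo $\Lambda_i$. The ranks decrease strictly, so $1\le\tau\le d$.

The inclusion $\Lambda_{i+1}\subset\Lambda_i$ makes $M_i$ integral, and (6) bounds the $\ell_1$ norms of its rows by $KE$. We have $g_{i+1}-g_i\in\operatorname{span}\Lambda_i$, trivially for $i=0$ and by Lemma 6 for $i\ge1$. Hence $h_i$ exists. Also,

$$D(f)(g_{i+1}-g_i)\in\mathbb Z^d\cap\operatorname{span}\Lambda_i=\Lambda_i,$$

so $D(f)h_i$ is integral.

Let $g$ be active at $\xi$. Then $g-g_\tau\in\operatorname{span}\Lambda_\tau$ and $C_\tau\xi=0$. Therefore,

$$f(x)=\langle g_\tau,\xi\rangle=\sum_{i<\tau}\langle g_{i+1}-g_i,\xi\rangle=\sum_{i<\tau}\langle h_i,z_i\rangle.$$

Finally, a rational point of $P_{i+1}$ is obtained by solving

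$$p_0\ge1,\qquad\sigma_l\ge1,\qquad\|2^\gamma C_lp-\sigma_l\mu_l\|_\infty\le\sigma_l\qquad(0\le l\le i).$$

This linear system is feasible, since a multiple of $(\xi,s_0,\dots,s_i)$ solves it. The entries of all $C_l$ and $\mu_l$ are bounded in modulus by $E$ and $2^\gamma$, so their sizes do not grow from round to round. Lemmas 2, 3 and 5 give the polynomial running time. □

It remains to carry out (12) without tests or discontinuous rounding.

**Theorem 1.** *For every tractable family $(f_\omega)$, there is a polynomial $\pi$ with the following property. Given $\omega$ and a positive multiple $D$ of $D(f_\omega)$, one can construct a formula for $f_\omega$ of length at most*

$$\pi(|\omega|)\,(1+\log_2D).$$

*The construction is deterministic and takes time polynomial in $|\omega|+\log_2D$.*

**Proof.** It suffices to treat one output coordinate $f$. Let $R=2d^2+1$ and $\theta\in\{0,1/R,\dots,(R-1)/R\}$.

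*Step 1: Computing with bits at a scale.* For $s>0$, represent a bit $\beta$ by the real number $s\beta$. Negation is $s-s\beta$, conjunction is a minimum, and the Boolean constants are $0$ and $s$. A Boolean circuit thus becomes a formula of proportional length. If $|z|\le s$, then

$$\beta z=\max\{-s\beta,\min\{s\beta,z\}\}.$$

By Horner's rule, we can therefore multiply $z$ by an integer whose bits are given at scale $s$, with bounded length per bit. A sign bit $\beta$ is handled by first replacing $z$ with $z-2\beta z$. If $0\le s'\le KEs$, a bit is transferred to the scale $s'$ by

$$s'\beta=\min\{s',KE\,s\beta\}.\tag{14}$$

*Step 2: Rounding.* Let $|z|\le s$ with $s>0$, and suppose that

$$\text{the fractional part of }2^\gamma z/s+\theta\text{ is at most }1-1/R.\tag{15}$$

Set $y=2^\gamma(z+s)+\theta s$, so that $0\le y<2^{\gamma+2}s$. For $e=\gamma+1,\gamma,\dots,0$, compute

$$a_e=\min\big\{s,\big(R(y-2^es)+s\big)_+\big\},\qquad y\leftarrow y-2^ea_e.$$

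If $y\ge2^es$, then $a_e=s$. Otherwise, (15) gives $y\le2^es-s/R$, and $a_e=0$. The fractional part of $y/s$ never changes. Hence the numbers $a_e$ are the bits, at scale $s$, of $2^\gamma+\lfloor2^\gamma z/s+\theta\rfloor$.

*Step 3: The rounds.* Pad all vectors and matrices in (12) with zeros to dimension $d$. A polynomial-time computation on inputs of fixed length is performed by a Boolean circuit that can be constructed in polynomial time ([26], Chapter 6). By Lemma 8, such a circuit maps $\mu_0,\dots,\mu_i$ to $M_i$ and to the numerators and denominators of $h_i$. Its behavior on inputs that do not arise in (12) is irrelevant.

We extend the circuit by schoolbook multiplication and long division to obtain the integer vector $Dh_i$. The multipliers of $D$ and the divisors have polynomial size. The extension therefore needs at most a polynomial in $|\omega|$ times $1+\log_2D$ gates.

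Round $i$ of the formula receives $z_i$ and the bits of $\mu_0,\dots,\mu_{i-1}$ at scale $s_i=\|z_i\|_\infty$. It extracts $\mu_i$ by Step 2 and runs the circuit. It then forms $z_{i+1}=M_iz_i$ and $\langle Dh_i,z_i\rangle$ by Step 1. Finally, it transfers the stored bits to the scale $\|z_{i+1}\|_\infty$ by (14).

Concatenate $d$ rounds, add the numbers $\langle Dh_i,z_i\rangle$, and multiply by the constant $1/D$. Call the result $f^\theta(x)$.

Suppose that (15) holds at every rounding in the run of (12) for $\xi$ and $\theta$. The first $\tau$ rounds of the formula then reproduce this run. All inputs of the next round are zero, by (14). No round uses an additive constant, so all later values are zero too. By (13), $f^\theta(x)=f(x)$.

*Step 4: Most shifts succeed.* Fix $x$. Condition (15) always holds for padding coordinates. Every other ratio $z/s$ that occurs in (12), for any shift, has the form

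$$(C\xi)_l/\|C\xi\|_\infty,$$

where $C$ is the Hermite basis of a nonzero canonical lattice. By (7), there are at most $d^2$ such ratios. Each violates (15) for at most one of the $R$ equally spaced shifts. Thus, $f^\theta(x)=f(x)$ for at least $d^2+1$ shifts, and

$$f(x)=\operatorname{median}\big\{f^{r/R}(x):0\le r<R\big\}\qquad\text{for every }x\in\mathbb R^n.$$

The median takes $O(R^2)$ minima and maxima. There are $Rd$ rounds in total, and the constant $1/D$ has size $O(1+\log_2D)$. The bounds on the length and the construction time follow. □

**Remark 1.** Theorem 1 does not use monotonicity. For example, the maximum weight of a perfect matching in $K_{n,n}$ or $K_{2n}$ is a piecewise linear function of the edge weights, with coefficients in $\{0,1\}$. These functions are tractable by Edmonds' algorithm [27], so they have exact ReLU networks of polynomial size. Hertrich and Sering [12] raised the question of such networks for assignment and matching problems.

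### 3.3. Resolvents of Compositions and of Finite Sums

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $(T,A,U)$ be admissible, let $F=J_{U^{-1}A^*TA}$, and let $L=\ell(J_T)+\operatorname{size}(A)+\operatorname{size}(U)$. Then*

$$\log_2D(F)\le\ell(F)\le L^c\big(1+\log_2D(F)\big).$$

*In particular, a class of such resolvents has formulas of length polynomial in $L$ if and only if $\log_2D(F)$ is polynomially bounded in $L$ on that class.*

**Proof.** The number $\ell(J_T)$ is finite, by the max-min representation of a piecewise affine function in terms of its pieces [11]. Apply Theorem 1 to the single tractable family of Proposition 2, using a shortest formula for $J_T$. The lower bound is Proposition 1. □

**Corollary 1.** *Let $T_1,\dots,T_q$ be rational polyhedral operators on $\mathbb R^n$ whose sum is maximally monotone, and let $U$ be rational, symmetric and positive definite. With a larger absolute constant $c$, the bounds of Theorem 2 hold for $F=J_{U^{-1}\sum_iT_i}$ and $L=\operatorname{size}(U)+\sum_i\ell(J_{T_i})$.*

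**Proof.** Use the product space formulation of [3], with $Ax=(x,\dots,x)$ and $T=T_1\times\dots\times T_q$. □

**Remark 2.** Algebraic constants of small height do not avoid the lower bound. Suppose that a formula for $F$ uses real algebraic constants $\lambda_1,\dots,\lambda_r$. The proof of Proposition 1 gives $|D(F)|_v^{-1}\le\prod_i\max\{1,|\lambda_i|_v\}$ at every finite place $v$ of the field that they generate. Summing logarithms with the normalized local degrees shows that $\log D(F)$ is at most the sum of the absolute logarithmic heights of the $\lambda_i$.

**Remark 3.** Division by a computed quantity does avoid it. Allow the additional continuous instruction

$$\psi(a,b,c)=ab/\max\{|a|,|b|,|c|\},\qquad\psi(0,0,0)=0.$$

For $|z|\le s$ and a positive integer $q$, we have $\psi(z,s,qs)=z/q$. Step 3 can then multiply by $h_i$ directly, without $D$. With this instruction, every resolvent in Theorem 2 has an exact expression without branching of length polynomial in $L$.

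## 4. Applications

We now take $T=\partial\|\cdot\|_1$. Its resolvent is soft thresholding, $a\mapsto(a-1)_+-(-a-1)_+$ in each coordinate, and $A^*TA$ is maximally monotone for every $A$.

**Problem 1.** *Given $x\in\mathbb R^n$ and real weights $w_{ij}=w_{ji}$ for $i\ne j$, compute*

$$u(x,w)=\arg\min_u\Big\{\frac12\|u-x\|^2+\sum_{i<j}|w_{ij}|\,|u_i-u_j|\Big\}.\tag{16}$$

Zero weights are allowed. Thus, (16) covers every graph and every regularization parameter, including anisotropic total variation on grids of any dimension.

**Theorem 3.** *For each $n$, one can construct in time polynomial in $n$ a formula of length polynomial in $n$ that computes $u(x,w)$ exactly for all real $x$ and $w$.*

**Proof.** The objective is $1$-strongly convex in $u$. A small change of $(x,w)$ adds a function of $u$ with a small Lipschitz constant, so the minimizer is continuous.

Fix $i$ and let $S=\{j:u_j=u_i\}$. When the optimality conditions are summed over $S$, the terms of the edges inside $S$ cancel. This gives

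$$u_i=\frac1{|S|}\sum_{j\in S}\Big(x_j-\sum_{l\notin S}|w_{jl}|\operatorname{sign}(u_i-u_l)\Big).$$

Hence $(x,w)\mapsto u(x,w)$ is piecewise affine, and the nonzero coefficients of its pieces have the form $\pm1/k$ with $k\le n$. For rational $(x,w)$, its value is computable in polynomial time by Proposition 2, with $A$ the weighted incidence matrix. These maps, indexed by $n$ in unary, are therefore tractable. Apply Theorem 1 with $D=n!$. □

**Remark 4.** On a bounded set of inputs, all values in a formula are bounded in modulus by some $\rho>0$, and there $a_+=\rho\,prox_{|\cdot|}(1+a/\rho)$. For bounded images and weights, (16) is therefore computed exactly by affine maps and polynomially many soft thresholdings. These are the operations of the unrolled schemes in [6].

For the lower bounds, we need the standard description of the pieces of a generalized lasso (see [28]). Let $A_S$ consist of the rows of $A$ indexed by $S$, and let $G_S=A_SU^{-1}A_S^*$ be the corresponding principal submatrix of $G=AU^{-1}A^*$.

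**Lemma 9.** *Let $A$ be surjective. The pieces of $prox^U_{\|\cdot\|_1\circ A}$ are exactly the maps*

$$x\mapsto\Pi_S(x-U^{-1}A^*\sigma),\qquad\Pi_S=I-U^{-1}A_S^*G_S^{-1}A_S,$$

*where $\sigma\in\{-1,0,1\}^m$ and $S=\{i:\sigma_i=0\}$.*

**Proof.** The matrix $\Pi_S$ is the $U$-orthogonal projector onto $\ker A_S$. If $u$ is the minimizer at $x$ and $\sigma=\operatorname{sign}(Au)$, then the optimality condition gives $u=\Pi_S(x-U^{-1}A^*\sigma)$.

Conversely, given $\sigma$, choose $u$ with $Au=\sigma$ and put $x=u+U^{-1}A^*\sigma$. For small $e$, the point $u+\Pi_Se$ satisfies the optimality condition at $x+e$, with multiplier $G_S^{-1}A_Se$ on $S$ and $\sigma$ elsewhere. So each listed map is a piece. □

**Problem 2.** *Fix a filter $(a_0,\dots,a_k)\in\mathbb Z^{k+1}$ with $k\ge1$ and $a_0a_k\ne0$. Compute $F_m=prox_{\|\cdot\|_1\circ A}$, where*

$$A:\mathbb R^{m+k}\to\mathbb R^m,\qquad(Ax)_i=\sum_{j=0}^ka_jx_{i+j}.$$

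Here $U=I$ and $G=(r_{|i-j|})$, where $r_j=\sum_ia_ia_{i+j}$ is the autocorrelation. We have $r_k\ne0$, and $r_j=0$ for $j>k$.

**Theorem 4.** *In Problem 2, the following alternative holds, with constants depending on the filter.*

*(i) If $r_j=0$ for all $0<j<k$, then $\ell(F_m)$ is bounded by a polynomial in $m$.*

*(ii) Otherwise, there is $\eta>0$ such that $2^{\eta m}\le\ell(F_m)\le2^mm^{O(1)}$ for all large $m$.*

*In particular, first differences fall under (i), and differences of every order $k\ge2$ fall under (ii).*

**Proof.** (i) After a permutation, each $G_S$ is a direct sum of tridiagonal Toeplitz matrices with diagonal $r_0$ and off-diagonal $r_k$. Let $\Delta_j$ be the determinant of the one of order $j$, so that $1\le\Delta_j\le r_0^j$. By Lemma 9, $D(F_m)$ divides $\Delta_1\cdots\Delta_m$. Hence $\log_2D(F_m)=O(m^2)$, and Theorem 2 applies.

(ii) The number $D(F_m)$ divides the product of the $2^m$ principal minors of $G$, each of which is at most $r_0^m$. This gives the upper bound. For the lower bound, we show that exponentially many primes divide $D(F_m)$.

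*Step 1: Minors and denominators.* The first $m$ columns of $A$ form a triangular matrix with diagonal $a_0$. So $A_S$ has a right inverse $W$ over $\mathbb Z[1/a_0]$, and

$$G_S^{-1}=W^*(I-\Pi_S)W.$$

By Lemma 9, every prime that divides some $\det G_S$ therefore divides $a_0D(F_m)$.

*Step 2: Two operations on index sets.* For a nonempty set $S$ with largest element $i$, define the pivot

$$t(S)=\det G_S/\det G_{S\setminus\{i\}},$$

where the empty determinant is $1$. Suppose that we append larger indices, all at distance more than $k$ from $S\setminus\{i\}$. Eliminating $S\setminus\{i\}$ by a Schur complement then only replaces the diagonal entry at $i$ by $t(S)$. In particular, appending $i+k$ changes the pivot by the map

$$X(t)=r_0-r_k^2/t.$$

Call $S$ *separated* if it is a singleton or if its two largest elements differ by $k$. Appending $i+k$ as above always produces a separated set. For separated $S$, we define a second operation. Since some inner coefficient of the filter is nonzero, we have $r_0>a_0^2+a_k^2\ge2|r_k|$.

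*Case A.* Some $0<j<k$ has $r_j^2\notin\{0,r_k^2\}$. Append $i+j$. The pivot changes by

$$Y(t)=r_0-r_j^2/t.$$

*Case B.* All $r_j$ with $0<j<k$ belong to $\{0,\pm r_k\}$. Choose such a $j$ with $\alpha=r_j\ne0$, and put $\beta=r_{k-j}$. Append $i+j$ and $i+k$. The pivot changes by

$$Y(t)=\frac{\det\begin{pmatrix}t&\alpha&r_k\\\alpha&r_0&\beta\\r_k&\beta&r_0\end{pmatrix}}{r_0t-\alpha^2}=\frac{(r_0^2-\beta^2)t+2\alpha\beta r_k-r_0(\alpha^2+r_k^2)}{r_0t-\alpha^2}.$$

The matrices of these three fractional linear maps have determinants $r_k^2$, $r_j^2$ and $(r_0r_k-\alpha\beta)^2$. The last is nonzero because $|\alpha\beta|\le r_k^2<r_0|r_k|$. After scaling, we may regard $X$ and $Y$ as elements of $SL_2(\mathbb Q)$.

Starting from $S=\{1\}$, whose pivot is $r_0$, we can apply $X$ and $XY$ in any order. Each preserves separation and increases the largest index by at most $2k$.

*Step 3: Zariski density.* Since $r_0>2|r_k|$, the map $X$ is hyperbolic. Its fixed points $t_\pm$ are distinct and positive, with product $r_k^2$. The Zariski closure of the group generated by $X$ is the maximal torus fixing both points. A proper algebraic subgroup of $SL_2(\mathbb C)$ containing this torus either fixes one of $t_\pm$ or preserves the pair.

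The map $Y$ does not exchange $t_+$ and $t_-$, since that would force its trace to vanish. Before scaling, the trace is $r_0$ in Case A and $r_0^2-\alpha^2-\beta^2>0$ in Case B.

Nor does $Y$ fix either point. In the two cases, respectively,

$$X(t)-Y(t)=\frac{r_j^2-r_k^2}{t}\qquad\text{and}\qquad X(t)-Y(t)=\frac{(\beta t-\alpha r_k)^2}{t(r_0t-\alpha^2)}.$$

The first expression is nonzero. In the second, the denominator at $t_\pm$ is $t_\pm^3$. The numerator can vanish only if $|t|=|r_k|$, which is false at $t_\pm$. Hence $X$ and $XY$ generate a Zariski dense subgroup.

*Step 4: Reduction modulo primes.* Let $p$ be a large prime. The group $SL_2(\mathbb F_p)$ is transitive on the projective line. By Lemma 4, some word in $X$ and $XY$ of length at most $c_0\log p$ sends $r_0$ to $0$ modulo $p$, where $c_0$ depends only on the filter. If $1+2kc_0\log p\le m$, then Step 2 realizes this word inside $\{1,\dots,m\}$.

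Suppose that $p$ divides no principal minor of $G$. All pivots and all denominators of $X(t)$ and $Y(t)$ along the word are ratios of principal minors, so they are units modulo $p$. Yet the last pivot is zero modulo $p$, which is a contradiction.

By Step 1, every prime between a fixed constant and $\exp((m-1)/(2kc_0))$ divides $D(F_m)$. By Chebyshev's estimate, $\sum_{p\le y}\log p$ is at least a constant multiple of $y$ for $y\ge2$. Hence $\log_2D(F_m)\ge2^{\eta m}$ for some $\eta>0$ and all large $m$, and Proposition 1 gives the lower bound.

Finally, differences of order $k\ge2$ have $r_1=-\binom{2k}{k+1}\ne0$. □

The choice of the metric, which is raised at the end of [3], can by itself change the length from polynomial to exponential.

**Proposition 3.** *Let $(Au)_i=u_i-u_0$ for $1\le i\le n$, and let $F=prox^U_{\|\cdot\|_1\circ A}$ on $\mathbb R^{n+1}$. If $U=I$, then $\ell(F)$ is polynomial in $n$. If $U=\operatorname{diag}(1,1,2,4,\dots,2^{n-1})$ and $n\ge2$, then*

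$$c_12^n\le\ell(F)\le2^nn^{O(1)}$$

*for an absolute constant $c_1>0$.*

**Proof.** The first claim follows from Theorem 3. For the second, $\Pi_S$ replaces the coordinates in $\{0\}\cup S$ by their weighted mean and leaves the others unchanged. Its $(0,0)$ entry is $1/(1+\sum_{i\in S}2^{i-1})$, and these denominators run through $1,\dots,2^n$. All entries of $\Pi_S$ and $\Pi_SU^{-1}$ have denominators in the same range. By Lemma 9,

$$D(F)=\operatorname{lcm}(1,\dots,2^n).$$

Its logarithm is of order $2^n$ by Chebyshev's estimates. Apply Theorem 2. □

## 5. Conclusions

For admissible polyhedral data, the length of the shortest exact formula for $J_{U^{-1}A^*TA}$ is determined, up to a factor polynomial in the length of the data, by the common denominator of its pieces. Short formulas therefore exist far beyond the condition $AU^{-1}A^*=\nu I$. They exist for anisotropic total variation on every graph, but not for second differences on a line.

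Three questions remain open here. We do not know whether the exponential lower bounds persist when arbitrary real constants have unit cost. We also do not know whether total variation on a grid has an exact formula short and stable enough for numerical use. Finally, the method relies on piecewise affine resolvents, so nonpolyhedral models such as isotropic total variation need a different notion of formula.
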